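# Observability under Perfect-Recall Strategies: A Trichotomy for Hierarchical Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opacity Probabilistic Strategy Logic can state that an agent's observations determine whether a temporal property holds. However, its model checking procedure is confined to memoryless strategies, and its observability operator disregards the strategies being played. We ask whether a coalition with perfect recall can make an ω-regular property Φ observable, on the paths satisfying an ω-regular assumption Ψ, to an observer who knows the coalition's strategies. For finite systems in which the coalition members and the observer are linearly ordered by their information, we classify all pairs (Φ, Ψ) into three computable types. For the first type, which includes every Φ when there is no assumption, the problem is decidable and finite memory suffices. For the second, it is decidable for a single fully informed controller and undecidable for a partially informed one. For the third, which includes Φ = **GF** *p* under the fairness assumption Ψ = **GF** *q*, it is undecidable even for a single fully informed controller and a passive observer.

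## 1 Introduction

Agents in a multi-agent system (MAS) are often required to act transparently. An auditor who sees only part of an execution should still be able to tell whether a fault occurred, or whether an attack keeps recurring. The same question arises in security, where a compromised agent may choose its actions so as to leak a secret to an accomplice. In both cases, what the observer can infer depends on the strategies in use.

Mu, Motamed, Alechina and Logan [1] introduced Opacity Probabilistic Strategy Logic (oPSL) to reason about such situations. Its formula $\odot_i\Phi$ says that agent $i$ never confuses a path satisfying Φ with a path violating it. They illustrate the logic by asking whether an agent has a strategy that makes a property observable, whatever the others do [1, Example 4]. Three things stand between their results and this question.

- The operator ranges over all paths of the system. For an LTL property, its truth therefore does not depend on the strategies.
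- Their algorithm treats memoryless strategies, while even simple reporting protocols need memory.
- Observability usually holds only under an assumption, for example that a lossy link does not fail forever.

This paper studies the question with perfect recall, with an observer who knows the coalition's strategies, and with an arbitrary ω-regular assumption. We assume *hierarchical information*: the coalition members and the observer are linearly ordered by what they see. This is the standard condition for decidable distributed synthesis. It does not settle our problem, because the observer is not a player. Its verdict is an arbitrary function of an entire infinite observation.

Our main result is the following classification of all pairs of a property Φ and an assumption Ψ.

| Type | Example | One fully informed controller | Any hierarchical coalition |
|---|---|---|---|
| 1 | any Φ, with Ψ = true or **FG** *q* | decidable, in EXPTIME | decidable |
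| 2 | Φ = **F** *p*, Ψ = **GF** *q* | decidable, in EXPTIME | undecidable |
| 3 | Φ = **GF** *p*, Ψ = **GF** *q* | undecidable | undecidable |

The time bounds are for a fixed pair. The proof has three parts.

- For type 1, the observer can be replaced by a player who announces one of boundedly many priorities at each step.
- For type 2, a fully informed controller needs only boundedly much memory beyond the observer's view of the history.
- For type 3, observability forces the controller to keep track of unbounded numbers, although the system cannot count. This gives undecidability without probability thresholds or incomparable observations.

The last construction also shows that the Borel monadic theory of the binary tree is undecidable with a single, outermost, existential Borel quantifier. This sharpens a recent theorem of Manthe [16].

Section 2 reviews related work. Section 3 recalls the model, and Section 4 defines the operator and the three types. Section 5 proves the classification, and Section 6 concludes. Two combinatorial lemmas and the logical corollary are proved in the Appendix.

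## 2 Related Work

Observability in [1] derives from opacity [3], and oPSL extends Probabilistic Strategy Logic [2]. With perfect recall, oPSL inherits undecidability from the probabilistic terms of that logic. Our sentences contain no such terms.

Disclosure of ω-regular secrets in Markov decision processes is studied in [4], where the set of disclosing paths does not depend on the strategy. Observers who know the strategy appear in [5], for secrets given by visiting a set of states, and in active diagnosis [7]. In both, the verdict is reached after finitely many steps. Kupferman, Leshkowitz and Shamash Halevy [6] synthesise systems that hide LTL secrets, which is the opposite objective to ours.

Hierarchical information gives decidability for distributed synthesis [8, 9, 10] and for fragments of Strategy Logic [11]. Extensions with knowledge [12, 13] concern what an agent knows after a finite history. Our condition is a hyperproperty with two universal path quantifiers. Synthesis from such hyperproperties is undecidable in general, since they can encode architectures with incomparable information [14]. We have one controller and one observer, and their information is comparable.

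The closest technical work is on games whose winning condition combines priorities with *given* Borel sets of branches of a tree. Bojańczyk, Casares, Manthe and Parys [15] conjectured that these games have finite-memory winning strategies, and proved special cases. Manthe [16] refuted the conjecture. He also defined a boundedness property by asking for a Borel set for which two games are won, and deduced that the Borel monadic theory of the tree is undecidable. His undecidable sentences have alternating set quantifiers followed by both an existential and a universal Borel quantifier [16, Section 3.3.3]. They do not give undecidability of a synthesis problem such as ours.

Manthe also states a criterion for finite memory in terms of triples of priorities [16, Proposition 4.3]. In our setting it forbids the same order of values that defines type 3. It concerns priorities rather than loops, and every specification of type 2 violates it.

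Several ideas below are borrowed. The selection argument in Lemma 1 comes from descriptive set theory [17, 18]. The order in Lemma 3 is essentially the one used for [15, Proposition 26]. Phases are a form of the breakpoint construction [19], and a similar division into inner and outer games appears in [16]. The coordinator game follows the common-information method [20].

## 3 Partially Observable MAS

We use the model of [1], with a set of initial states.

**Definition 1.** A *system* $\mathcal M$ consists of:

- finite sets $Ag$ of agents, $S$ of states and $Act$ of actions, and a nonempty set $I\subseteq S$ of initial states;
- a transition function $T:S\times Act^{Ag}\to \mathrm{Dist}(S)$ and a labelling $L:S\to 2^{Ap}$;
- for each agent $j$, an observation function $obs_j:(Act^{Ag}\cup\{\epsilon\})\times S\to\Theta$, where Θ is finite.

A *path* is a sequence $\pi=s_0\alpha_0s_1\alpha_1\cdots$ with $s_0\in I$ and $T(s_n,\alpha_n)(s_{n+1})>0$ for all $n$. A *history* is a finite prefix of a path that ends in a state. Agent $j$ observes
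$$obs_j(\pi)=obs_j(\epsilon,s_0)\,obs_j(\alpha_0,s_1)\,obs_j(\alpha_1,s_2)\cdots,$$
and similarly for histories. Paths carry the usual product topology, which is compact.

Agent $j$ is *at least as informed as* agent $k$ if the value of $obs_j$ determines the value of $obs_k$. It is *fully informed* if $obs_j$ is injective.

**Definition 2.** A *strategy* is a function $\Theta^+\to\mathrm{Dist}(Act)$, which an agent applies to its own observation of the history. It is *pure* if it always selects a single action, and *finite-memory* if a finite automaton computes it.

Let σ give a strategy to each member of a coalition $C\subseteq Ag$. The set $Out(\sigma)$ of *outcomes* consists of the paths on which every action of every member has positive probability under that member's strategy. Histories of outcomes are *σ-histories*.

**Example 1.** At each step, chance decides whether a message is intercepted ($p$) and whether a link is up ($q$). Agent 1 is fully informed and chooses between *warn* and *wait*. A warning is delivered if agent 1 chooses *warn* and the link is up in the resulting state. The state records $p$, $q$ and whether a warning has just been delivered. Agent 2 observes only deliveries.

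## 4 Observability under Strategies

Let Φ and Ψ be ω-regular properties of label sequences. As in oPSL, a binding β and a valuation ν determine a strategy profile $\nu\circ\beta$.

**Definition 3.** The *value* of a path is $1$ if it satisfies $\Psi\wedge\Phi$, it is $0$ if the path satisfies $\Psi\wedge\neg\Phi$, and it is $*$ otherwise. Two paths *conflict* for agent $i$ if they have values $0$ and $1$ and the same image under $obs_i$. The formula $\odot_{\beta,i}(\Phi\mid\Psi)$ holds under ν if no two paths in $Out(\nu\circ\beta)$ conflict.

For LTL properties, the operator of [1] at a state $s$ is the special case in which $I=\{s\}$, Ψ is true, and all agents randomise uniformly. We study the sentences
$$\exists (x_j)_{j\in C}\ \forall (x_j)_{j\notin C}.\ \odot_{\beta,i}(\Phi\mid\Psi),\qquad\text{where }\beta(j)=x_j .$$

The agents outside $C$ produce the largest set of outcomes by randomising uniformly. So the sentence holds exactly when $C$ has strategies σ such that no two paths in $Out(\sigma)$ conflict. We call such a σ a *witness*. Selecting one action from the support of each distribution only removes outcomes, so we may assume that witnesses are pure.

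An instance $(\mathcal M,C,i)$ is *hierarchical* if, of any two agents in $C\cup\{i\}$, one is at least as informed as the other. When $C$ has one member, we call it the *controller*.

**Example 2.** In Example 1, let $C=\{1\}$, $i=2$ and $\Phi=\mathbf{GF}p$. Without an assumption there is no witness, since the link may stay down forever.

Under $\Psi=\mathbf{GF}q$, agent 1 can warn after each interception until a warning is delivered. A fair outcome then satisfies Φ exactly when it has infinitely many deliveries, so this strategy is a witness.

No memoryless witness exists. Let the link be up exactly at every fourth step. Under a pure memoryless strategy, the path without interceptions conflicts with the path that has an interception in the middle of every outage.

**Specification automata.** We represent $(\Phi,\Psi)$ by a deterministic automaton over $2^{Ap}$ with state set $Q$, priorities $\Omega:Q\to\{0,\dots,d\}$ and a map $\tau:\{0,\dots,d\}\to\{0,1,*\}$. The value of a path is τ applied to the largest priority that occurs infinitely often in its run.

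To obtain such an automaton, take the product of deterministic Muller automata for Φ and Ψ, and add a latest appearance record. A priority encodes the hit position together with the value of the hit set, and priorities are ordered first by hit position.

A *loop* is a set $R\subseteq Q$ that is the set of states visited infinitely often by some run. Its value is $\tau(\max\Omega(R))$. A loop is *fragile* if it contains a loop of value $*$, possibly itself. Otherwise it is *firm*.

**Definition 4.** The specification has

- *type 3* if a fragile loop of value $v\in\{0,1\}$ is contained in a loop of value $1-v$;
- *type 2* if it does not have type 3, but has fragile loops of both values $0$ and $1$;
- *type 1* otherwise.

The type is computable. Theorem 1 below implies that it does not depend on the automaton chosen.

**Example 3.** Suppose Ψ is recognised by a deterministic co-Büchi automaton, as are true, $\mathbf Gq$, $\mathbf Fq$ and $\mathbf{FG}q$. Subloops of a loop satisfying Ψ then satisfy Ψ. So the type is 1 for every Φ.

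For $(\mathbf Fp,\mathbf{GF}q)$, there are fair loops with unfair subloops both before and after the first $p$. Loops of these two kinds are disjoint, so the type is 2.

For $(\mathbf{GF}p,\mathbf{GF}q)$, the alphabets $\{\emptyset\}\subset\{\emptyset,\{q\}\}\subset\{\emptyset,\{q\},\{p,q\}\}$ give nested loops with values $*,0,1$. So the type is 3.

## 5 Verification of Observability

**Theorem 1.** *Fix ω-regular Φ and Ψ, and consider the existence of a witness for hierarchical instances.*

1. *For type 1, the problem is decidable.*
2. *For type 2, it is decidable for a single fully informed controller. It is undecidable for a single controller that is only required to be at least as informed as the observer.*
3. *For type 3, it is undecidable even for a single fully informed controller.*

*In the decidable cases, whenever a witness exists, a pure finite-memory witness can be computed. The undecidability results also hold for the existence of finite-memory witnesses. They hold for two-agent systems in which the observer's actions have no effect.*

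We use the following known results.

- **(F1)** Consider a finite game in which a team, linearly ordered by its observation functions, plays against Nature for an ω-regular objective. It is decidable whether the team has pure observation-based winning strategies. If it does, finite-memory ones can be computed. See [8, 9] and [10, Theorem 2].
- **(F2)** In a perfect-information Muller game on a possibly infinite graph, the winner has a winning strategy whose memory size is bounded by a computable function of the number of colours [21, 22].
- **(F3)** A Büchi automaton with $n$ states can be converted into a deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [23]. For parity games with $N$ vertices and $k$ priorities, the winner and a positional winning strategy can be computed in time $N^{O(k)}$ [22].
- **(F4)** The tile sets that tile the plane are not recursively enumerable [24]. No decidable set contains all tile sets that have a doubly periodic tiling and excludes all those that have no tiling [25].

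From now on, $obs$ and "observation" refer to the observer $i$.

### 5.1 Model Checking Algorithms

**Decoders.** A *decoder* is a function λ from $\Theta^+$ to priorities. It need not be finite-state. Its *verdict* on $b\in\Theta^\omega$ is $\tau(\limsup_n\lambda(b_{\le n}))$. A path *agrees* with λ if its value is either $*$ or the verdict on its observation. Two paths that agree with the same decoder cannot conflict.

**Lemma 1.** *Let every history carry a priority in $\{0,\dots,d\}$, and let $K$ be a closed set of paths. There is a function $\lambda:\Theta^+\to\{0,\dots,d\}$ such that, for each $b\in obs(K)$, some $\pi\in K$ with observation $b$ has $\limsup_n\lambda(b_{\le n})$ as its largest recurring priority.*

The proof is in Appendix A. When there is no assumption, applying the lemma to the outcomes of a witness already gives a decoder with which all outcomes agree. In general the path π may have value $*$, so we apply the lemma piecewise.

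**Phases.** Let σ be a witness, and let $H$ be a set of σ-histories with a common observation $u$. Suppose a σ-history $h'$ properly extends some $h\in H$. Its *visited set* is the set of automaton states that it visits after $h$. We call $h'$ *calm* if its visited set is contained in a firm loop.

A proper extension $u'$ of $u$ *closes* $H$ if it is not the observation of any calm history, and it is prefix-minimal among proper extensions of $u$ with this property.

**Lemma 2.** *There is a decoder $\lambda_H$ such that every outcome of σ whose observation extends $u$, and has no prefix closing $H$, agrees with $\lambda_H$.*

*Proof.* Let $K$ be the closed set of outcomes that extend a member of $H$ and all of whose longer histories are calm. Obtain $\lambda_H$ from Lemma 1.

Let $b$ be an observation as in the statement. Every prefix of $b$ longer than $u$ is the observation of a calm history, and calmness passes to shorter extensions. By König's lemma, $b\in obs(K)$. The verdict on $b$ is therefore the value of some $\pi\in K$ with observation $b$.

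The loop of π lies in a firm loop, so its value is $0$ or $1$. No outcome conflicts with π. Hence every outcome with observation $b$ has this value or $*$. ∎

**Proposition 1.** *For a specification of type 1, the existence of a witness for a hierarchical instance is decidable, and finite-memory witnesses can be computed.*

*Proof.* Choose $v\in\{0,1\}$ such that every fragile loop has value $v$ or $*$. Add a priority $d+1$ with $\tau(d+1)=v$. We first show that for every witness σ there is a decoder with which all its outcomes agree.

Let $H(u)$ be the set of all σ-histories with observation $u$. Define *cuts* recursively. Every word of length one is a cut, and the next cuts after a cut $u$ are the words that close $H(u)$. The decoder outputs $d+1$ at cuts. Elsewhere it follows $\lambda_{H(u)}$, where $u$ is the latest cut.

If an observation $b$ has finitely many cuts, Lemma 2 gives agreement. Suppose $b$ has infinitely many cuts, so that the verdict is $v$. An outcome with observation $b$ cannot have a firm loop. Otherwise it would stay inside that loop from some cut onwards, and no further cut could occur. So its value is $v$ or $*$, as required.

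Now add a new player to the coalition. It has the observation function $obs_i$, and at each step it announces a priority in $\{0,\dots,d+1\}$. Announcements are unobserved and do not affect the system. Nature chooses the initial state, the actions of agents outside $C$, and the successor states. The team wins if the value of the path is $*$, or equals τ of the largest priority announced infinitely often.

This is a hierarchical game with an ω-regular objective. A strategy of the new player is exactly a decoder. So the team wins if and only if a witness exists, and the coalition's part of any winning profile is a witness. Apply (F1). ∎

The same proof allows an additional ω-regular goal that all outcomes must satisfy. It also allows several type 1 requirements for different observers in the hierarchy, with one new player for each.

**Private memory.** Now let $C$ be a single fully informed controller. The *position* of a history is its last state together with the automaton state reached on its labels.

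A pure strategy has *private memory* $M$ if its histories can be assigned elements of the finite set $M$, starting from a fixed element, so that:

- the action depends only on the observation of the history, its position and its memory element;
- the next memory element depends only on these data and on the next step $(\alpha,s')$.

The strategy may thus use the observer's entire view, but only finitely much further information.

To bound private memory, we discard histories as the play proceeds. The next lemma, proved in Appendix A, says which ones to keep. The value of an infinite sequence of priorities means τ of its limsup.

**Lemma 3.** *For each $v\in\{0,1\}$ there are total preorders $\preceq_v$ on the sets $\{0,\dots,d\}^n$ with the following property. Suppose $c_0c_1\cdots$ has value $v$, and words $p_n$ of length $n$ satisfy $p_nc_n\preceq_v p_{n+1}$ for all large $n$. Then there is an infinite sequence $w$ of value $v$, each prefix of which is a prefix of some $p_n$.*

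**Proposition 2.** *Suppose the specification has type 1 or 2. If a single fully informed controller has a witness, then it has one with private memory of size at most $\kappa|S|$, where κ is computable from the specification.*

*Proof.* Let σ be a pure witness. List the fragile loops of value $0$ or $1$ as $R_1,\dots,R_m$. If there are none, take $R_1=\emptyset$ and give it value $0$.

*Representatives.* We define cuts $u$ together with finite sets $H(u)$ of σ-histories with observation $u$, called *representatives*. Each representative has a *pointer* in $\{1,\dots,m\}$ and a *profile*, which is a word of priorities. Its *key* is its position together with its pointer.

Words $u$ of length one are cuts. For these, $H(u)$ consists of the initial states with observation $u$, each with pointer $1$ and empty profile.

The next cuts after a cut $u$ are the words $u'$ that close $H(u)$. Consider a σ-history with observation $u'$ that extends some $h\in H(u)$. Let $X$ be its visited set and $j$ the pointer of $h$.

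- Its profile is the profile of $h$ followed by $\max\Omega(X)$.
- Its pointer is $j$ if $X\subseteq R_j$, and otherwise the cyclic successor of $j$.

For each key that occurs among these histories, put exactly one history with that key into $H(u')$. Choose one with $\preceq_v$-largest profile, where $v$ is the value of the loop named by the key's pointer. Both the cuts and the sets $H(u)$ depend only on σ and the observation.

*Phase games.* For a cut $u$ and $h\in H(u)$, consider the following game, which continues the history $h$. The controller chooses its action. An opponent chooses the other actions and the successor state. A vertex records the observation so far, the position and the visited set.

The play stops if the observation reaches a word $u'$ that closes $H(u)$. The controller then wins if some σ-history extending $h$ has the same observation, position and visited set. The controller wins an infinite play if it agrees with $\lambda_{H(u)}$.

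By Lemma 2, following σ wins this game. Colour each vertex by its automaton priority and the output of $\lambda_{H(u)}$. Make terminal vertices absorbing, with two extra colours for winning and losing. The objective is then a Muller condition on at most $(d+1)^2+2$ colours. By (F2), we can fix a winning strategy with at most $M_0$ memory states, where $M_0$ depends only on $d$.

*The new strategy.* At each cut $u$, the strategy $\sigma'$ holds a representative $h\in H(u)$ with the same position as the actual history. It plays the fixed winning strategy for the phase game of $h$.

Suppose the phase stops at $u'$. Some σ-history extending $h$ then has the same observation, position and visited set as the actual play. Its key is determined by these data and the pointer of $h$. The strategy $\sigma'$ adopts the unique member of $H(u')$ with that key.

Apart from an initial element, the private memory holds the representative's key, the current visited set and a memory state of the phase strategy. Its size is at most $|S|\,|Q|\,m\,2^{|Q|}M_0+1$.

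*Correctness.* Fix an observation $b$. If $b$ has a last cut $u$, all outcomes of $\sigma'$ with observation $b$ agree with $\lambda_{H(u)}$. So they do not conflict.

Suppose $b$ has infinitely many cuts $u_0,u_1,\dots$. Let $\pi'$ be an outcome of $\sigma'$ with observation $b$, loop $R$ and value $v\in\{0,1\}$. It suffices to find an outcome of σ with the same observation and value, since σ has no conflicts.

No visited set of a phase of $\pi'$ is contained in a firm loop, because each is the visited set of a σ-history that is not calm. All late visited sets are contained in $R$. Hence $R$ is fragile and occurs in the list.

Once the pointer names $R$ in a late phase, it never moves again. So the pointer eventually stabilises at some $j$. All late visited sets then lie in $R_j$, which gives $R\subseteq R_j$. Since the type is not 3, $R_j$ has value $v$.

Let $p_n$ be the profile of the representative held at $u_n$. Let $c_n$ be the largest priority in the phase of $\pi'$ that follows. For large $n$, the representative adopted at $u_{n+1}$ was chosen by $\preceq_v$ among candidates that included one with profile $p_nc_n$. Thus $p_nc_n\preceq_vp_{n+1}$, and Lemma 3 gives a sequence $w$ of value $v$.

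The sets $H(u_n)$ are the finite levels of a forest ordered by extension. Each level contains a node whose profile is a prefix of $w$, and ancestors of such nodes have the same property. By König's lemma there is an infinite branch of such nodes. Its union is an outcome of σ with observation $b$ whose sequence of phase maxima is $w$. Its value is $v$. ∎

**The coordinator game.** It remains to search for a witness with a given private memory $M$. A *table* specifies an action for each position and memory element, and a memory update for each possible next step. A strategy with private memory $M$ is given by a table for each word in $\Theta^+$.

Let an opponent and a coordinator alternately choose observation letters and tables, producing $\theta_0t_0\theta_1t_1\cdots$. The coordinator loses if two paths, of values $0$ and $1$, both have observation $\theta_0\theta_1\cdots$ and both follow the tables. Winning strategies of the coordinator correspond to witnesses with private memory $M$.

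A Büchi automaton recognises the losing plays by guessing the two paths and their largest recurring priorities. By (F3), the game can be solved, and the coordinator wins with finite memory if it wins at all. The controller can simulate this strategy, since it can compute the observer's view.

With Propositions 1 and 2, this proves the positive parts of Theorem 1.

**Remark.** If the observer is the best informed agent of a hierarchical instance, the problem is decidable for every type. This covers a single controller that is its own observer. Indeed, let π be an outcome of a pure σ. A path with the same observation is an outcome exactly when it has the same coalition actions as π. So σ is a witness exactly when no outcome conflicts with a path that has the same coalition actions. This is an ω-regular condition on single outcomes, and (F1) applies.

### 5.2 Undecidability

We first consider systems with a fully informed controller in which each state carries a *signal* $0$, $1$ or $2$. The *rank* of a path is its largest recurring signal. A strategy is *separating* if no two of its outcomes with the same observation have ranks $1$ and $2$.

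Throughout this section the observer sees no actions. Its own actions have no effect, so we fix them and ignore them.

**Proposition 3.** *From a finite tile set $D$, with horizontal and vertical matching relations, one can construct such a system $\mathcal B$ with the following properties.*

1. *$\mathcal B$ has a separating strategy if and only if $D$ tiles the plane.*
2. *If $D$ has a doubly periodic tiling, then $\mathcal B$ has a finite-memory separating strategy.*

**The system.** The controller writes rows from left to right, in slots $0,1,2,\dots$. A *letter* is a tile together with a flag saying whether it is a *wall*. The controller also has a *marker*, which it may place at most once per row. Each slot takes two steps.

In the first step, the controller chooses a letter and, if the marker is still free, whether to place it here. The observer sees a blank and the signal is $0$. The choice is *legal* if all of the following hold.

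- The tile matches the previous tile of the row horizontally, if there is one.
- If the letter is a wall, its tile can stand immediately to the left of the row's first tile.
- If the marker is placed here and a letter is *remembered*, the new tile matches the remembered tile vertically, and the two flags are equal.

An illegal choice leads to the *trap*. There chance chooses between two absorbing states with signals $1$ and $2$, both observed as "trap".

After a legal choice, chance takes the second step. It chooses uniformly among the following options.

- **Audit $a$**, for any letter $a$. The system enters an absorbing state observed as "audit $a$". The signal is $2$ if the chosen letter is $a$, and $1$ otherwise.
- **A command and a signal** from the table below. The observer sees the chosen letter and the command. It sees neither the signal nor the marker.

| Command | Marker placed earlier in the row | Marker placed here | Marker not yet placed |
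|---|---|---|---|
| *next*, *end* | 0 | 0 | 0 |
| *hold* | 0 or 2 | 1 or 2 | not available |
| *pull* | 0 or 2 | 2 | 1 or 2 |

The command *next* moves to the next slot, and is not available at a wall. The other commands start a new row. After *end*, the remembered letter is the one under the marker, or none if the marker was not placed. Initially, and after *hold* or *pull*, no letter is remembered.

The system is finite, since it stores only a few letters and flags. In particular it does not store slot numbers, and no rule obliges the controller to keep the marker in one column. That obligation will come from separation.

**A tiling gives a separating strategy.** In slot $r$ of row $n$, the controller writes the tile at $(r,n)$, without a wall. It keeps a counter $e$, initially $0$, and places the marker in slot $e$. After a *hold* or *pull* in slot $r$, it updates the counter according to the signal:
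$$\text{signal }0:\ e\text{ is unchanged},\qquad \text{signal }1:\ e:=r,\qquad \text{signal }2:\ e:=r+1 .$$

All choices are legal, because $e$ does not change at *end*. The chosen letter depends only on the observation. So two outcomes with the same observation that are audited have the same rank.

Suppose two unaudited outcomes π and $\pi'$ have the same observation and have ranks $1$ and $2$ respectively. Signal $1$ leaves the counter unchanged at a *hold*, and strictly decreases it at a *pull*. So, after its last signal $2$, the counter of π eventually takes a constant value $k$. From then on, the table shows that:

- every *hold* is in a slot $r\ge k$;
- every *pull* is in a slot $r>k$;
- infinitely many *holds* are in slot $k$, since these are the only remaining source of signal $1$ on π.

The path $\pi'$ receives the same commands in the same slots. It has a signal $2$ during this period, after which its counter exceeds $k$. By the first two facts, every later update keeps its counter above $k$. At the next *hold* in slot $k$, its marker has not yet been placed, so *hold* is not available. This is a contradiction.

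If the tiling is doubly periodic with horizontal period $P$, the controller makes slot $P-1$ a wall. The argument above is unchanged. The counter now stays at most $P$, and the row number is needed only modulo the vertical period. This proves part 2.

**A separating strategy gives a tiling.** Let σ be a pure separating strategy. It never makes an illegal choice. Also, two σ-histories with the same observation choose the same letter. For if they chose $a\ne a'$, the option "audit $a$" would give outcomes of ranks $2$ and $1$ with the same observation.

Fix $N$. We extend $N+2$ σ-histories $y_0,\dots,y_{N+1}$ in lockstep, always with the same observation. They start equal, and we choose the moves of chance. The aim is that $y_j$ places its marker in slot $j$. We maintain the following invariant.

> On reaching slot $r\le N$ of a row, each $y_j$ with $j<r$ has placed its marker in slot $j$, and $y_r$ has not yet placed its marker.

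After σ has made its choices in slot $r$, apply the first rule that fits.

- **(a)** If $y_r$ does not place its marker here, issue *pull*. Give signal $0$ to $y_j$ for $j<r$, signal $1$ to $y_r$, and signal $2$ to $y_j$ for $j>r$.
- **(b)** If $y_{r+1}$ has placed its marker here or earlier, issue *hold*. Give signal $0$ to $y_j$ for $j<r$, signal $1$ to $y_r$, and signal $2$ to $y_{r+1}$. Replace every $y_j$ with $j>r+1$ by a copy of the extended $y_{r+1}$.
- **(c)** Otherwise, issue *end* if $r=N$ or the letter is a wall, and issue *next* if not.

By the invariant, the table permits all these moves. Rule (c) preserves the invariant, which holds trivially at the start of a row. The observations remain equal because all the histories choose the same letter.

We claim that rules (a) and (b) are used only finitely often. Otherwise, let $r$ be the least slot in which they are used infinitely often. Eventually they are never used in a smaller slot. From then on, $y_r$ and $y_{r+1}$ are never replaced, so they converge to two outcomes with the same observation.

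At each use in slot $r$, the history $y_r$ gets signal $1$ and $y_{r+1}$ gets signal $2$. At all other late steps, $y_r$ gets signal $0$. The two outcomes thus have ranks $1$ and $2$. This contradicts separation and proves the claim.

Hence every late row finishes with *end*, at its first wall or in slot $N$. In each slot $j$ of such a row, $y_j$ places its marker. Since all choices of $y_j$ are legal, consecutive late rows match vertically, with equal flags, in every slot they share. In particular, all late rows have the same length.

If the late rows end in walls, they can be repeated horizontally. Otherwise they have $N+1$ slots. In both cases $D$ tiles an $N\times N$ square. Since $N$ was arbitrary, compactness gives a tiling of the plane. This proves Proposition 3. ∎

**Specifications of type 3.** Take loops $R_0\subset R_1\subset R_2$ with values $*$, $v$ and $1-v$, and a state $q\in R_0$. Choose a nonempty word $x$ leading from the initial automaton state to $q$. For $k=0,1,2$, choose a nonempty word $z_k$ that leads from $q$ to $q$ and visits exactly $R_k$. By taking powers, we may assume that the $z_k$ have equal length.

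Replace each state of $\mathcal B$ with signal $k$ by a deterministic chain of states labelled by $z_k$. The observer sees the original state's observation along the whole chain, and the original transitions leave from its last state. Prefix the system with a chain labelled by $x$.

A path of rank $k$ now has loop $R_k$. So witnesses correspond to separating strategies of $\mathcal B$, and finite memory is preserved.

**Specifications of type 2.** For each $v\in\{0,1\}$, take loops $R_v^*\subset R_v$ with values $*$ and $v$. Some run eventually stays in $R_v^*$, so this loop can be reached by words of every sufficiently large length. Choose nonempty words $x_0,x_1$ of equal length, with $x_v$ leading to a state $q_v\in R_v^*$.

Choose nonempty words $z_v^*$ and $z_v$ that lead from $q_v$ to itself and visit exactly $R_v^*$ and $R_v$ respectively. We may assume that all four have equal length. Let $\mathcal N_v$ be a complete nondeterministic Büchi automaton accepting the signal sequences of rank $v+1$.

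The new system has two components $v=0,1$, each with an initial state. Component $v$ begins with a chain labelled by $x_v$. It then runs $\mathcal B$, while chance also chooses a run of $\mathcal N_v$ on the signals. Each state is stretched into a chain, labelled by $z_v$ if the state of $\mathcal N_v$ is accepting and by $z_v^*$ otherwise.

Both agents observe what they observed in $\mathcal B$. Neither sees the component or the state of $\mathcal N_v$. The controller is therefore at least as informed as the observer, and its strategies correspond to those in $\mathcal B$. Under any strategy, the outcomes of value $v$ project exactly onto the outcomes of rank $v+1$ in $\mathcal B$. So witnesses again correspond to separating strategies.

In both reductions, a doubly periodic tiling gives a finite-memory witness, and any witness gives a tiling. By (F4), both versions of the problem are undecidable. This completes the proof of Theorem 1. ∎

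Two further facts follow from the construction.

First, in the type 3 reduction, Ψ holds with probability one under every strategy, because the trap or an audit is reached almost surely. Undecidability therefore persists when the assumption discards only a null set of paths.

Second, for every specification of type 2 or 3, some hierarchical instance has a witness but no finite-memory witness. Indeed, a given pure finite-memory strategy can be checked by a Büchi emptiness test on pairs of outcomes. So the instances with finite-memory witnesses are recursively enumerable, whereas by (F4) the instances with witnesses are not.

**Corollary 1.** *Truth in the infinite binary tree is undecidable for sentences $\exists B.\,\varphi$, where $B$ ranges over Borel sets of branches and φ quantifies only over nodes, sets of nodes and individual branches.*

The proof is in Appendix B.

### 5.3 Complexity

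**Theorem 2.** *For each fixed specification of type 1 or 2, the existence of a witness for a single fully informed controller is in EXPTIME. It is EXPTIME-complete for $(\mathbf Fp,\mathrm{true})$.*

*Proof.* By Proposition 2 we can take $|M|=O(|S|)$. The Büchi automaton for the coordinator game then has polynomially many states, and there are exponentially many tables. By (F3) we obtain a parity game of exponential size with polynomially many priorities, which can be solved in exponential time.

For hardness, we reduce from safety games with imperfect information, which are EXPTIME-hard [26, 27]. In each round the fully informed controller privately chooses an action. Chance then either audits the action, as in Section 5.2, or executes it. On execution, the observer sees the action and the game's observation of the new position. Unsafe positions lead to the trap. Only the absorbing states with signal $2$ are labelled $p$.

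A pure strategy is a witness exactly when it avoids the trap and chooses equal actions on its histories with equal observations. These are the winning observation-based strategies of the safety game. ∎

## 6 Conclusions and Future Work

Under hierarchical information, the decidability of making a property observable is determined by how the loops of the specification are nested. Without an assumption, the problem is decidable for every ω-regular property, and finite memory is as good as perfect recall. A single fairness assumption can destroy both conclusions, even when the controller sees everything and the observer does nothing.

Our results concern the qualitative operator under an existential-universal quantifier prefix. They do not cover the degree terms of oPSL or arbitrary nesting of strategy quantifiers, and a classification for either would be of interest. We also leave open the exact degree of undecidability for types 2 and 3, and whether the decidable case of type 2 survives an additional ω-regular goal.

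## Appendix

### A The Combinatorial Lemmas

**Proof of Lemma 1.** For $c\le d$ and $t\in\mathbb N$, let $F_{c,t}$ be the closed set of paths whose priorities from time $t$ onwards are all at most $c$. Fix an enumeration of the pairs $(c,t)$.

For a finite or infinite observation $u$, run the following procedure. Start with the set of paths in $K$ whose observation begins with $u$, and go through the pairs in order. If the current set meets $F_{c,t}$, intersect it with $F_{c,t}$ and call $(c,t)$ *accepted for* $u$. Otherwise leave the set unchanged.

Let $b\in obs(K)$. The procedure for $b$ produces a decreasing sequence of nonempty compact sets. Choose a path π in their intersection. Then $\pi\in F_{c,t}$ exactly when $(c,t)$ is accepted for $b$.

By compactness, a closed subset of $K$ contains a path with observation $b$ exactly when, for every $n$, it contains a path whose observation begins with $b_{\le n}$. If this fails for one $n$, it fails for all larger $n$. By induction along the enumeration, each pair therefore receives the same decision for $b_{\le n}$ as for $b$, once $n$ is large enough.

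For finite $u$, let $t_c(u)$ be the least $t\le|u|$ such that $(c,t)$ is accepted for $u$. Put $t_c(u)=|u|+1$ if there is none. Let $c^*$ be the largest recurring priority of π.

- If $c\ge c^*$, then π lies in some $F_{c,t}$. So $t_c(b_{\le n})$ is eventually constant.
- If $c<c^*$, then π lies in no $F_{c,t}$. So $t_c(b_{\le n})$ tends to infinity.

Define $\lambda(u\theta)$ as the largest $c\in\{1,\dots,d\}$ with $t_{c-1}(u\theta)\neq t_{c-1}(u)$, or $0$ if there is none. The two cases give $\limsup_n\lambda(b_{\le n})=c^*$. ∎

**Proof of Lemma 3.** For a word $p$ and a priority $c$, let $P_c(p)\subseteq\{1,2,\dots\}$ be the set of indices at which $c$ occurs. Define the score
$$s_c(p)=\begin{cases}\sum_{t\in P_c(p)}3^{-t}&\text{if }\tau(c)=v,\\[2pt] -\max\,(P_c(p)\cup\{0\})&\text{otherwise.}\end{cases}$$
Let $\preceq_v$ compare the tuples $(s_d,\dots,s_0)$ lexicographically.

Let $w$ be the letterwise limit of a subsequence of $(p_n)$. Every prefix of $w$ is a prefix of some $p_n$. We show that $w$ has value $v$.

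Put $c^*=\limsup_n c_n$, so that $\tau(c^*)=v$. Let $c$ be the largest priority above $c^*$ for which $s_c(p_n)$ is not eventually constant. If there is none, let $c=c^*$.

For large $n$, the scores of $p_n$ above $c$ are constant, and appending $c_n\le c^*$ does not change them. The hypothesis therefore gives
$$s_c(p_{n+1})\ \ge\ s_c(p_nc_n)\ \ge\ s_c(p_n).$$
The second inequality is an equality if $c>c^*$, and it is strict infinitely often if $c=c^*$. In both cases, $s_c(p_n)$ is eventually nondecreasing and is not eventually constant. This is impossible for a sequence of nonpositive integers, so $\tau(c)=v$.

The sequence $s_c(p_n)$ converges, and along the chosen subsequence its limit is $s_c(w)=\sum_{t\in P_c(w)}3^{-t}$. Hence $s_c(p_n)<s_c(w)$ for all large $n$. If $P_c(w)$ were finite, it would be contained in $P_c(p_n)$ for arbitrarily large $n$, contradicting this inequality. So $c$ occurs infinitely often in $w$.

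Each priority above $c$ has an eventually constant score. Its occurrences in the words $p_n$ therefore lie in a bounded set of indices, and it occurs only finitely often in $w$. Thus $w$ has limsup $c$ and value $v$. ∎

### B Proof of Corollary 1

Take the system $\mathcal B$ of Proposition 3. For $B\subseteq\Theta^\omega$, let $G(B)$ be the perfect-information game on $\mathcal B$ in which chance is the controller's opponent. The controller wins a play if rank $1$ implies that the observation is in $B$, and rank $2$ implies that it is not.

A winning strategy in any $G(B)$ is separating. Conversely, under a separating strategy, the observations of outcomes of rank $1$ and of rank $2$ form disjoint analytic sets. By Lusin's separation theorem, some Borel set contains the first and avoids the second [28, Theorem 14.7]. By Borel determinacy [28, Theorem 20.5], a separating strategy therefore exists exactly when, for some Borel $B$, the opponent has no winning strategy in $G(B)$.

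Suppose the opponent has a winning strategy, and let $K$ be its closed set of plays. Every play in $K$ has rank $2$ if its observation is in $B$, and rank $1$ otherwise. Apply Lemma 1 to $K$, with signals as priorities. For $b\in obs(K)$, the resulting λ has limsup $2$ along $b$ if $b\in B$, and limsup $1$ otherwise.

The opponent thus wins the following Muller game on the arena $\Theta^+\times S$: keep the observation a prefix of a member of $obs(K)$, and make the rank equal to the limsup of λ. By (F2), it wins with a number of memory states bounded by an absolute constant. Since $obs(K)$ is closed, any winning strategy for this game also wins $G(B)$.

Strategies with this bounded memory are labellings of the tree $\Theta^+$ by a finite set of tables, so they can be described by sets of nodes. Such a strategy wins $G(B)$ if, on every branch, every play that follows the tables has rank $2$ when the branch is in $B$ and rank $1$ otherwise. A play along a branch is again described by sets of nodes, and its rank is definable in monadic second-order logic.

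After coding Θ by blocks of bits, we obtain a formula $\varphi(B)$ of the required form, stating that the opponent has no such strategy. The sentence $\exists B.\,\varphi$ is computable from $D$, and it is true exactly when $D$ tiles the plane. ∎
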